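# THE WORST-CASE COMPLEXITY OF ADAPTIVE SLICING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adaptive slicing tunes the sliced inverse regression by maximizing a penalized trace over a subspace and a slicing scheme, alternating between dynamic programming and an eigen-decomposition. We determine the worst-case cost of this procedure. Fix the number of predictors $p$ and the structural dimension $d<p$, and let $m=d(p-d)$. With $n$ distinct responses and exact arithmetic, the number of iterations is at most $n^{O(m\log n)}$. For infinitely many $n$, we construct data sets that force $n^{\Omega(m\log n)}$ iterations from the quantile start. Throughout these iterations the estimate is almost orthogonal to a direction that its limit almost contains. Under the exponential time hypothesis, every deterministic algorithm that maximizes the criterion to accuracy $\exp(-C\log^2 n)$ also needs time $n^{\Omega(m\log n)}$, and this order is attained. The upper bounds extend to the sliced average variance estimation.

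**Key words and phrases:** Alternating maximization, exponential time hypothesis, lower bound, parametric shortest path, SIR, trace maximization.

## 1. Introduction

Sufficient dimension reduction replaces a predictor $\boldsymbol X\in\mathbb R^p$ by $d$ linear combinations that carry all of its information about a response $Y$ (Cook (1998)). Two standard estimators are the sliced inverse regression (SIR; Li (1991)) and the sliced average variance estimation (SAVE; Cook and Weisberg (1991)). Both group the observations into slices according to $Y$, and both depend on how the slices are drawn.

One remedy is to pool many slicing schemes (Zhu, Zhu and Feng (2010); Cook and Zhang (2014)). Wang (2022) proposed instead to select one, by maximizing a penalized trace jointly over the subspace and the scheme. The resulting algorithms, SIR-AS and SAVE-AS, update the two arguments in turn. For the SIR, one update of the scheme costs $O(n^2p)$ operations. The statistical limits of the SIR have been studied in detail (Lin et al. (2021)). However, we know of no bound on the number of updates that adaptive slicing needs, or on the cost of maximizing its criterion by other means.

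The closest results concern two other problems. The $k$-means algorithm, which also alternates between a partition and a parameter, can take exponentially many iterations in the plane (Vattani (2011)). In a graph whose edge lengths are linear in one parameter, the shortest path changes at most $n^{O(\log n)}$ times (Gusfield (1980)). This order is attained (Carstensen (1983); Mulmuley and Shah (2001)), even in planar graphs (Gajjar and Radhakrishnan (2019)).

A slicing scheme is a path, but these results do not settle our question. A standardized data set has only $np$ entries with which to control about $n^2/2$ slice scores, and the penalty is prescribed. Moreover, the existence of many optimal paths does not force an algorithm to visit them.

In this study, we show that for fixed $d<p$ the worst-case number of SIR-AS iterations has order $n^{\Theta\{d(p-d)\log n\}}$, the lower bound holding for infinitely many $n$. This result needs no complexity assumption. Under the exponential time hypothesis, the same order is optimal among all deterministic algorithms that maximize the criterion to high accuracy. Section 2 reviews adaptive slicing. Section 3 shows how a data set can imitate a weighted path problem. Section 4 states the bounds, and Section 5 discusses their scope. The proofs are in the Supplementary Material that follows.

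We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\boldsymbol e_l$ for the $l$th coordinate vector, and $m=d(p-d)$. Logarithms are natural.

## 2. Review of Adaptive Slicing

Throughout, the responses are distinct, the observations are sorted by response, and the sample covariance matrix is nonsingular. Let $\mathbf Z$ be the $n\times p$ matrix of standardized predictors.

A slicing scheme $\mathcal S$ partitions $\{1,\ldots,n\}$ into $|\mathcal S|$ blocks of consecutive indices. An index $c<n$ is a *cut* if a block ends at $c$. Let $\Pi_{\mathcal S}$ be the projection that replaces a vector in $\mathbb R^n$ by its slice means. The SIR kernel matrix is $\mathbf Z^\top\Pi_{\mathcal S}\mathbf Z/n$, and criterion (4.2) of Wang (2022) is

$$
\mathrm{BIC}(\mathcal S;\boldsymbol\alpha)=\frac1n\left\{\|\Pi_{\mathcal S}\mathbf Z\boldsymbol\alpha\|^2-d\log(n)|\mathcal S|\right\},\qquad \boldsymbol\alpha^\top\boldsymbol\alpha=\mathbf I_d .
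$$

Write $\mathrm{BIC}(\mathcal S)=\max_{\boldsymbol\alpha}\mathrm{BIC}(\mathcal S;\boldsymbol\alpha)$. Given $\boldsymbol\alpha_0$, iteration $t$ of SIR-AS computes

$$
\mathcal S_t\in\operatorname*{argmax}_{\mathcal S}\mathrm{BIC}(\mathcal S;\boldsymbol\alpha_{t-1}),\qquad
\boldsymbol\alpha_t\in\operatorname*{argmax}_{\boldsymbol\alpha}\mathrm{BIC}(\mathcal S_t;\boldsymbol\alpha).
$$

We assume exact arithmetic, and stop when an iteration fails to increase the criterion. The *quantile start* takes $\boldsymbol\alpha_0$ to be the SIR estimate with $G>d$ slices of equal size.

SAVE-AS uses the SAVE kernel matrix and a different penalty per slice. We need only the fact that both criteria are sums, over slices, of affine functions of $\boldsymbol\alpha\boldsymbol\alpha^\top$.

## 3. Slicing Schemes as Paths

A *program* consists of $T$ stages, with directions $\sigma_t\in\{-1,1\}$ that sum to zero. A *path* is a sequence of actions $u\in\{0,1\}^T$. Its positions are $o_0=0$ and $o_t=o_{t-1}+\sigma_tu_t$, and it is *closed* if $o_T=0$.

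Stage $t$ pays a reward that depends on $(o_{t-1},u_t)$ and is affine in a parameter $\boldsymbol\lambda\in\mathbb R^m$. The coefficients are rational and bounded in absolute value by $B\ge1$. We write the total reward and the *value* of a path as

$$
R(u;\boldsymbol\lambda)=b(u)+2\boldsymbol\lambda^\top\boldsymbol a(u),\qquad \Phi(u)=b(u)+\|\boldsymbol a(u)\|^2 .
$$

Thus $\Phi(u)=\max_{\boldsymbol\lambda}\{R(u;\boldsymbol\lambda)-\|\boldsymbol\lambda\|^2\}$, with the maximum at $\boldsymbol\lambda=\boldsymbol a(u)$.

Given closed paths $u^1,\ldots,u^{t^*}$, put $\boldsymbol\lambda^0=\boldsymbol 0$ and $\boldsymbol\lambda^t=\boldsymbol a(u^t)$. We call these paths an *orbit* if

* at $\boldsymbol\lambda^{t-1}$, the reward of $u^t$ exceeds that of every other path by at least $1/B$; and
* for some $|\tau|\le B$, the first coordinates satisfy $\lambda^t_1\le\tau-1/B$ for $t<t^*$, and $\lambda_1^{t^*}\ge\tau+1/B$.

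Adaptive slicing can reproduce any program. The reason is that a linear trend with a suitable slope is fitted equally well by all schemes whose slices have length $L$ or $L+1$. These schemes encode paths, and a small perturbation of the data breaks the ties according to the rewards.

**Proposition 1.** *Fix $1\le d<p$ and $G>d$. There is a constant $C$ with the following properties, for every program with a sufficiently large number $T_0$ of stages. In both parts, $T_0\le n\le CT_0^9$, and the predictors have at most $C\log(nB)$ binary digits.*

*(a) A data set can be constructed in polynomial time such that any scheme with $\mathrm{BIC}(\mathcal S)$ within $(nB)^{-C}$ of the maximum yields, in polynomial time, a path $u$ with $\Phi(u)\ge\max_{u'\,\mathrm{closed}}\Phi(u')-1/B$.*

*(b) Suppose that the program has an orbit of length $t^*$. Then there is a data set on which SIR-AS, from the quantile start, makes more than $t^*$ iterations. As $T_0\to\infty$, both $\mathrm{BIC}(\mathcal S_t;\boldsymbol\alpha_t)$ and $\|\boldsymbol\alpha_t^\top\boldsymbol e_{d+1}\|$ tend to zero, uniformly in $t\le t^*$. Their terminal values tend to $1/4$ and $1$, respectively, and the global maximum of the criterion tends to $1/4$.*

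It remains to design the programs. The first one counts, and the second one evaluates a Boolean formula.

**Proposition 2.** *Fix $m\ge1$. For every large $k$, there is a program with between $2^k$ and $16^k$ stages, and with $B=2^{O(k^2)}$, that has an orbit of length at least $2^{mk(k-1)}$.*

**Proposition 3.** *Fix $m\ge1$, and let $k$ be large. Consider a 3-SAT formula with at most $mk^2$ variables and $n_1\ge1$ distinct clauses. Let $n_2$ be the largest number of clauses that can hold simultaneously. In time $2^{O(k)}$, one can construct a program obeying the size bounds of Proposition 2 such that $\max_u\Phi(u)=n_2/(24n_1^2)$. The maximum is attained by a closed path.*

Both programs are built on a version of the three-copy recursion of Carstensen (1983) and Mulmuley and Shah (2001), as presented by Gajjar and Radhakrishnan (2019). Our version gives exact control of the slope $\boldsymbol a(u)$, so that each optimal path can point to the next. The device of letting one component restart a smaller one appears in Vattani (2011).

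## 4. The Complexity of Adaptive Slicing

### 4.1. The number of iterations

**Theorem 1.** *Fix $1\le d<p$ and $G>d$. There is a sequence of data sets, with $n\to\infty$ and with predictors of $O(\log^2n)$ binary digits, on which SIR-AS from the quantile start behaves as follows.*

*(i) It makes more than $t_n=n^{m\log(n)/1000}$ iterations.*

*(ii) Uniformly in $t\le t_n$, we have $\mathrm{BIC}(\mathcal S_t;\boldsymbol\alpha_t)\to0$ and $\|\boldsymbol\alpha_t^\top\boldsymbol e_{d+1}\|\to0$.*

*(iii) At termination, $\|\boldsymbol\alpha^\top\boldsymbol e_{d+1}\|\to1$. The terminal value of the criterion and its global maximum both tend to $1/4$.*

In particular, no polynomial bound holds even for $p=2$ and $d=1$. Parts (ii) and (iii) show that early stopping is no remedy. The algorithm eventually reaches a nearly global maximum, but none of its first $t_n$ iterates is close to that solution.

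The exponent in Theorem 1 is optimal up to an absolute constant.

**Theorem 2.** *Fix $1\le d<p$, and let $n$ be sufficiently large. On every data set, from any start and with any rule for breaking ties, SIR-AS and SAVE-AS stop within $n^{8m\log n}$ iterations. For rational data and $0<\gamma<1$, either criterion can be maximized to within $\gamma$ in time $n^{8m\log n}$ times a polynomial in the input length and $\log(1/\gamma)$.*

The proof combines the halving argument of Gusfield (1980) with a round-by-round count of sign patterns, as in Bartlett, Maiorov and Meir (1998). We claim no novelty for this technique, and use it to show that the lower bounds are sharp.

### 4.2. Other algorithms

The exponential time hypothesis (Impagliazzo and Paturi (2001)) states that, for some $c_0>0$, no deterministic algorithm decides 3-SAT with $n_0$ variables in time $O(2^{c_0n_0})$.

**Theorem 3.** *Assume the exponential time hypothesis, and let $c=c_0/2000$. For each fixed $1\le d<p$, there is a constant $C$ such that no deterministic algorithm with running time $O(n^{cm\log n})$ finds, for every data set with entries of at most $C\log^2n$ binary digits, a scheme satisfying*

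$$
\mathrm{BIC}(\mathcal S)\ge\max_{\mathcal S'}\mathrm{BIC}(\mathcal S')-\exp(-C\log^2n).
$$

## 5. Discussion

For fixed $p$ and $d$, the worst-case cost of adaptive slicing is quasi-polynomial, with an exponent proportional to the dimension $d(p-d)$ of the set of candidate subspaces. This differs from $k$-means, whose worst case is exponential in fixed dimension. Faster dynamic programming reduces the cost of one iteration but leaves both lower bounds unchanged.

Our data sets are designed, and those of Theorem 1 contain two outlying observations. They do not conflict with the consistency theory of Wang (2022), which concerns samples from a fixed distribution. Whether a small random perturbation of the predictors guarantees polynomially many iterations is left open, as are lower bounds for SAVE-AS.

The high accuracy in Theorem 3 cannot be replaced by an inverse polynomial. The eigenvalues of the SIR kernel matrix lie in $[0,1]$, so the criterion is Lipschitz in $\boldsymbol\alpha\boldsymbol\alpha^\top$. Running the dynamic program on a grid of $O(\gamma^{-m})$ subspaces therefore gives accuracy $\gamma$. By Theorem 1, alternation has no such polynomial guarantee even for $\gamma=1/5$, and even on data where it ultimately succeeds.

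## Supplementary Material

### S1. Proof of Proposition 1

The symbols $O$ and $o$ refer to $T_0\to\infty$, with constants depending only on $p$ and $G$. We write $\tilde O(x)$ for a quantity of norm at most $(nB)^{C}x$. We use a power of two $\varepsilon\asymp(nB)^{-C_1}$, where $C_1$ is chosen last and is large compared with all of the exponents $C$. We often abbreviate $\Pi_{\mathcal S}$ to $\Pi$.

**Step 1: Paths as schemes.** Append pairs of stages with directions $(1,-1)$, each stage paying $-u$. Append at least one pair, and stop when the number $T$ of stages is a multiple of $2G$. Extend paths by zeros. An orbit remains an orbit, and deleting the new stages from a path does not decrease $\Phi$. Hence it suffices to treat the longer program. Set

$$
K=3dT,\qquad L=K^8,\qquad n=KL+K/2,\qquad P=d\log n,\qquad y_i=i .
$$

Call stage $t$ of a path *long* if $(\sigma_t,u_t)$ is $(1,1)$ or $(-1,0)$, and *short* otherwise. The number of long stages up to $t$ is $o_t+\#\{t'\le t:\sigma_{t'}=-1\}$. Thus a path is closed exactly when $T/2$ of its stages are long.

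For a closed path $u$, form $\mathcal S(u)$ by replacing each short stage with $3d$ slices of length $L$, and each long stage with $3d$ slices of length $L+1$. Call these schemes *admissible*.

An *edge* $\nu$ is a triple $(t,o_{t-1},u_t)$ occurring on some closed path. It determines a slice length $\ell_\nu$ and the number $h$ of earlier long stages. The cuts between its slices are

$$
c(\nu,i)=\{3d(t-1)+i\}L+3dh+i(\ell_\nu-L),\qquad 1\le i<3d .
$$

Because $L>K$, division by $L$ recovers $\nu$ and $i$ from this number. It follows that $c(\nu,i)$ is a cut of $\mathcal S(u)$ if and only if $u$ uses $\nu$.

Call a scheme *near-uniform* if all of its slices have length $L$ or $L+1$. Such a scheme has $K$ slices, half of them of length $L+1$. Its $g$th cut is $gL+h$, with $0\le h\le g$. Let

$$
\mathcal B=\{gL+h:\ 1\le g<K,\ 0\le h\le g,\ h\not\equiv0,\ h\not\equiv g \pmod{3d}\}.
$$

Admissible schemes have no cut in $\mathcal B$. Every other near-uniform scheme has one. Indeed, the first change of length inside a group of $3d$ slices produces $(g,h)\equiv(i+1,1)$ or $(i+1,i)$, with $1\le i<3d$. This is not the endpoint $n$, where $(g,h)\equiv(0,0)$.

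**Step 2: Data that favor the admissible schemes.** Define $\boldsymbol q\in\mathbb R^n$ by

$$
q_i=s\left(i-\frac{n+1}2\right),\qquad s=\left\{\frac{12P}{L(L+1)(2L+1)}\right\}^{1/2}.
$$

Its residual sum of squares on a slice of length $\ell$ is $s^2(\ell^3-\ell)/12$. Therefore, for a scheme with slice lengths $\ell_g$,

$$
\|\Pi\boldsymbol q\|^2-P|\mathcal S|=v_*-P\Psi,\qquad
\Psi=\sum_g\frac{(\ell_g-L)(\ell_g-L-1)(\ell_g+2L+1)}{L(L+1)(2L+1)}, \tag{S.1}
$$

where $v_*=\|\boldsymbol q\|^2-3Pn/(2L+1)$. The $g$th term of $\Psi$ is at least $\operatorname{dist}(\ell_g,\{L,L+1\})^2/(2L^2)$.

Let $\boldsymbol v_c=\boldsymbol e_c-\boldsymbol e_{c+1}\in\mathbb R^n$. Then $\Pi\boldsymbol v_c=\boldsymbol 0$ unless $c$ is a cut. At a cut between slices of lengths $\ell$ and $\ell'$, we have $\boldsymbol q^\top\Pi\boldsymbol v_c=-s(\ell+\ell')/2$. Put

$$
\boldsymbol g_{\nu,1}=\boldsymbol v_{c(\nu,1)},\qquad 
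\boldsymbol g_{\nu,l}=\boldsymbol v_{c(\nu,3l-2)}-\boldsymbol v_{c(\nu,3l-1)}\quad(2\le l\le d).
$$

With $\delta=n^{-4}$, define the $n\times p$ matrix

$$
\mathbf W_0=\Big(\boldsymbol q+\delta\sum_{c\in\mathcal B}\boldsymbol v_c\Big)\boldsymbol e_1^\top+\delta\sum_{l=2}^d\sum_\nu\boldsymbol g_{\nu,l}\boldsymbol e_l^\top .
$$

Suppose that $\mathcal S=\mathcal S(u)$. The nonzero vectors $\Pi\boldsymbol g_{\nu,l}$ have disjoint supports. For $l\ge2$, their slice sums are $(1,-2,1)$ on three slices of equal length, so they are orthogonal to $\Pi\boldsymbol q$. Consequently,

$$
\mathbf W_0^\top\Pi\mathbf W_0=\operatorname{diag}(\boldsymbol\Lambda,\mathbf 0),\qquad
\mathbf W_0^\top\Pi\boldsymbol g_{\nu,l}=I(u\text{ uses }\nu)\,\chi_{\nu,l}\boldsymbol e_l, \tag{S.2}
$$

where $\chi_{\nu,1}=-s\ell_\nu$, and $\chi_{\nu,l}=6\delta/\ell_\nu$ for $l\ge2$. The matrix $\boldsymbol\Lambda=\operatorname{diag}(\kappa_1,\ldots,\kappa_d)$ does not depend on $u$, since

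$$
\kappa_1=v_*+PK\asymp PK^3,\qquad \kappa_l=3\delta^2T\{L^{-1}+(L+1)^{-1}\}\quad(l\ge2).
$$

All $\kappa_l$ and $\chi_{\nu,l}$, and their reciprocals, are $\tilde O(1)$. Set $v_0=\operatorname{trace}(\boldsymbol\Lambda)-PK\ge v_*$.

To standardize the data, we add a component that admissible schemes do not see. Let

$$
J=\{gL+i:\ 0\le g<K,\ L/3\le i\le2L/3\}.
$$

Choose disjoint triples of consecutive indices in $J$, assigning $\lfloor n/(20p)\rfloor$ triples to each of $p$ columns. Place a common multiple of $(1,-2,1)$ on each triple, so that the resulting matrix satisfies $\mathbf E^\top\mathbf E=n\mathbf I_p$. Its columns are orthogonal to constants, to $\boldsymbol q$, and to all of the vectors $\boldsymbol v_c$ used above. Their partial sums are $O(1)$ and vanish outside $J$.

We claim that, for every $p\times p$ matrix $\mathbf C$ of operator norm at most one and every inadmissible $\mathcal S$,

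$$
\|\Pi(\mathbf W_0+\mathbf E\mathbf C)\|^2-P|\mathcal S|\le v_0-n^{-5}. \tag{S.3}
$$

Replacing $\mathbf W_0$ by $\boldsymbol q\boldsymbol e_1^\top$ changes the left side by $O(n^{-3})$. There are three cases.

*Case 1: $\mathcal S$ has a cut in $J$.* A slice of length at most $L/2$ contributes at least $1/8$ to $\Psi$, and at most $4K$ slices are longer than $L/2$. If all slices are longer, round their lengths to $\{L,L+1\}$. This moves the cut in $J$ by at least $L/3-4K\ge L/4$. By the Cauchy–Schwarz inequality, $\Psi\ge1/(128K)$ in either event. Moreover,

$$
\|\Pi\mathbf E\mathbf C\|^2=O\Big(\sum_g\ell_g^{-1}\Big)=O(\Psi+K/L).
$$

Because $\Pi\boldsymbol q$ is monotone, summation by parts bounds its inner product with a column of $\mathbf E\mathbf C$ by $O(sn)=O(P^{1/2}K^{-3})$. All of these terms are $o(P\Psi)$, so (S.1) gives (S.3).

*Case 2: $\mathcal S$ has no cut in $J$ and is not near-uniform.* Then $\Pi\mathbf E=\mathbf 0$ and $\Psi\ge1/(2L^2)\ge n^{-2}$. Again (S.1) gives (S.3).

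*Case 3: $\mathcal S$ is near-uniform.* Then $\Pi\mathbf E=\mathbf 0$, and some cut lies in $\mathcal B$. The left side of (S.3) is at most $v_*-2\delta sL+O(\delta^2n)$, and $sL\ge n^{-1/2}$. This proves the claim.

**Step 3: Writing the rewards into the data.** Identify $\mathbb R^m$ with the $d\times(p-d)$ matrices, the first coordinate being entry $(1,1)$. Write the reward of edge $\nu$ as $b_\nu+2\langle\boldsymbol\lambda,\boldsymbol a_\nu\rangle$.

Let $\nu^*$ be the edge that takes action $1$ from position $0$ at the first appended stage, and let $\boldsymbol v=\boldsymbol g_{\nu^*,1}$. No path of the orbit uses $\nu^*$. Take $A=\tau=0$ for part (a), and $A=(n/8)^{1/2}$ for part (b). Define

$$
\begin{aligned}
\mathbf W=\mathbf W_0&+\varepsilon^2\sum_\nu\frac{b_\nu}{2\chi_{\nu,1}}\boldsymbol g_{\nu,1}\boldsymbol e_1^\top
+\varepsilon\sum_{\nu,l,j}\frac{\kappa_l^{1/2}(\boldsymbol a_\nu)_{lj}}{\chi_{\nu,l}}\boldsymbol g_{\nu,l}\boldsymbol e_{d+j}^\top\\
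&-A\boldsymbol v\big(\boldsymbol e_{d+1}-\varepsilon\tau\kappa_1^{-1/2}\boldsymbol e_1\big)^\top .
\end{aligned}
$$

The operator norm of $\mathbf W$ is at most $\{1/2+o(1)\}\sqrt n$. Put $\mathbf C=(\mathbf I_p-\mathbf W^\top\mathbf W/n)^{1/2}$. Then $\mathbf W+\mathbf E\mathbf C$ is centered and has sample covariance matrix $\mathbf I_p$.

Since $2G$ divides $T$, the quantile cuts $c_g=gn/G$ have the form $iL+i/2$, with $i$ a multiple of $6d$. At these cuts, the partial sums of $\mathbf W+\mathbf E\mathbf C$ equal those of $\boldsymbol q\boldsymbol e_1^\top$. They are therefore nonzero in the first column and zero in the others.

Round all partial sums to multiples of $\varepsilon^4$, with error at most $\varepsilon^4$, keeping the zeros at $c_1,\ldots,c_{G-1}$ and at $n$. For $2\le l\le d$, add $\varepsilon^3$ to the partial sum of column $l$ at $c_l$. Take differences to obtain the predictor matrix. It has the stated number of digits and is computable in polynomial time. Its sample covariance matrix is $\mathbf I_p+\tilde O(\varepsilon^3)$, so

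$$
\mathbf Z=\mathbf W+\mathbf E\mathbf C+\tilde O(\varepsilon^3).
$$

**Step 4: The criterion on admissible schemes.** Let $\boldsymbol\alpha(\boldsymbol\lambda)$ be an orthonormal basis for the column space of

$$
\mathbf Y(\boldsymbol\lambda)=\begin{pmatrix}\mathbf I_d\\ \varepsilon\boldsymbol\lambda^\top\boldsymbol\Lambda^{-1/2}\end{pmatrix}.
$$

Let $\mathcal S=\mathcal S(u)$, where either $A=0$ or $u$ avoids $\nu^*$. By (S.2),

$$
\mathbf Z^\top\Pi\mathbf Z=
\begin{pmatrix}
\boldsymbol\Lambda+\varepsilon^2b(u)\boldsymbol e_1\boldsymbol e_1^\top&\varepsilon\boldsymbol\Lambda^{1/2}\boldsymbol a(u)\\
\varepsilon\boldsymbol a(u)^\top\boldsymbol\Lambda^{1/2}&\tilde O(\varepsilon^2)
\end{pmatrix}+\tilde O(\varepsilon^3).
$$

For $\boldsymbol\lambda=\tilde O(1)$, expanding $\operatorname{trace}\{(\mathbf Y^\top\mathbf Y)^{-1}\mathbf Y^\top\mathbf Z^\top\Pi\mathbf Z\mathbf Y\}$ gives

$$
n\,\mathrm{BIC}\{\mathcal S(u);\boldsymbol\alpha(\boldsymbol\lambda)\}
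=v_0+\varepsilon^2\{R(u;\boldsymbol\lambda)-\|\boldsymbol\lambda\|^2\}+\tilde O(\varepsilon^3). \tag{S.4}
$$

With $\mathbf Y=\mathbf Y\{\boldsymbol a(u)\}$, we also have $\mathbf Z^\top\Pi\mathbf Z=\mathbf Y\boldsymbol\Lambda\mathbf Y^\top+\tilde O(\varepsilon^2)$. The leading term has rank $d$, and its $d$th eigenvalue is at least $\min_l\kappa_l$. A symmetric perturbation moves the leading eigenprojection by at most a constant times its norm divided by the eigenvalue gap (Davis and Kahan (1970)). Hence

$$
\text{the SIR estimate for }\mathcal S(u)\text{ is }\boldsymbol\alpha\{\boldsymbol a(u)+\tilde O(\varepsilon)\}. \tag{S.5}
$$

Now let $A=0$. By (S.4) and (S.5), $n\,\mathrm{BIC}\{\mathcal S(u)\}=v_0+\varepsilon^2\Phi(u)+\tilde O(\varepsilon^3)$. By (S.3), every inadmissible scheme has $n\,\mathrm{BIC}(\mathcal S)\le v_0-n^{-5}+\tilde O(\varepsilon)$. A scheme within $\varepsilon^2/(2nB)$ of the maximum is therefore some $\mathcal S(u)$, with $\Phi(u)$ within $1/B$ of its maximum over closed paths. This proves (a).

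**Step 5: Following the orbit.** Let $A=(n/8)^{1/2}$. Before standardization, the quantile slice means span exactly $\operatorname{span}(\boldsymbol e_1,\ldots,\boldsymbol e_d)$, by Step 3. Thus $\boldsymbol\alpha_0=\boldsymbol\alpha\{\boldsymbol\lambda^0+\tilde O(\varepsilon)\}$.

Suppose that the current estimate is $\boldsymbol\alpha(\boldsymbol\lambda)$, with $\boldsymbol\lambda=\boldsymbol\lambda^t+\tilde O(\varepsilon)$. The last term of $\mathbf W$, multiplied by this estimate, is $\tilde O(\varepsilon)$. Hence (S.3) again excludes all inadmissible schemes. If $u$ uses $\nu^*$, then (S.2) gives

$$
n\,\mathrm{BIC}\{\mathcal S(u);\boldsymbol\alpha(\boldsymbol\lambda)\}
=v_0+2\varepsilon As(L+1)\kappa_1^{-1/2}(\lambda_1-\tau)+\tilde O(\varepsilon^2). \tag{S.6}
$$

For $t<t^*$, this is smaller than every value in (S.4). The unique maximizing scheme is then $\mathcal S(u^{t+1})$, and (S.5) continues the induction. Errors do not accumulate, because each estimate depends only on the current scheme. For $t=t^*$, the term of order $\varepsilon$ in (S.6) is positive, so $\mathcal S_{t^*+1}$ is admissible and uses $\nu^*$.

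Consecutive paths of the orbit differ, since otherwise $\boldsymbol\lambda^t$ would remain constant and never cross $\tau$. The criterion therefore increases strictly through iteration $t^*+1$. For $t\le t^*$, it is $O(PK^3/n)=o(1)$, and $\|\boldsymbol\alpha_t^\top\boldsymbol e_{d+1}\|=\tilde O(\varepsilon)$.

**Step 6: The limit.** Write $\theta=\|\boldsymbol\alpha^\top\boldsymbol e_{d+1}\|$. For $\mathcal S_{t^*+1}$, the matrix $\mathbf Z^\top\Pi\mathbf Z$ is block diagonal up to $\tilde O(\varepsilon)$. Its block on coordinates $1$ and $d+1$ is

$$
\begin{pmatrix}\kappa_1&As(L+1)\\ As(L+1)&2A^2/(L+1)\end{pmatrix},
$$

and its other entries are $o(1)$. The three distinct entries of this block have orders $PK^3$, $(PK)^{1/2}$ and $K$. Coordinate $d+1$ of the leading eigenvector thus has order $(PK^5)^{-1/2}$. At $\boldsymbol\alpha_{t^*+1}$, it follows that $A^2\theta^2$ is at least of order $K^4/P$, which dominates $P^2K^3$.

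For arbitrary $\mathcal S$ and $\boldsymbol\alpha$, the matrix $\Pi\mathbf Z\boldsymbol\alpha$ is $-A\Pi\boldsymbol v\boldsymbol e_{d+1}^\top\boldsymbol\alpha$ plus a term of squared norm $O(PK^3+|\mathcal S|)$. Using $2|xy|\le P^{-1/2}x^2+P^{1/2}y^2$, we obtain, uniformly,

$$
n\,\mathrm{BIC}(\mathcal S;\boldsymbol\alpha)=\{1+o(1)\}A^2\theta^2\|\Pi\boldsymbol v\|^2-\{1+o(1)\}P|\mathcal S|+O(P^2K^3). \tag{S.7}
$$

We have $\|\Pi\boldsymbol v\|^2\le2$, with equality for the four-slice scheme that isolates each nonzero entry of $\boldsymbol v$. The global maximum is therefore $2A^2/n+o(1)=1/4+o(1)$.

Compare $\mathcal S_{t^*+2}$ with this four-slice scheme at $\boldsymbol\alpha_{t^*+1}$. By (S.7), $\mathcal S_{t^*+2}$ has $\|\Pi\boldsymbol v\|^2=2-o(1)$ and $P|\mathcal S|=o(n)$. Maximizing over $\boldsymbol\alpha$ then raises the criterion to $1/4+o(1)$. It never decreases afterwards, and (S.7) forces $\theta\to1$. This proves (b). $\square$

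### S2. Threshold tests

Fix $k$, and set

$$
N=2^k,\qquad H=N^4,\qquad M=56NH,\qquad Q=32NM,\qquad w_h=Q^{k-h}.
$$

Our programs have at most $H$ stages, so all positions are assumed to lie in $[-H,H]$. For a string of digits $j\in\{0,\ldots,N-1\}^k$, put

$$
f_h(j)=\sum_{g\le h}j_gw_g,\qquad f=f_k,\qquad \rho_h=(N-1)\sum_{g>h}w_g,\qquad \rho=\rho_0 .
$$

Note that $\rho_h\le w_h/16$ for $h\ge1$. Let $I_j$ be the interval of all $x$ such that, for $1\le h\le k$,

$$
x\ge f_h(j)-\tfrac38w_h\ \text{ if }j_h>0,\qquad x\le f_h(j)+\tfrac38w_h\ \text{ if }j_h<N-1 .
$$

It contains $f(j)$. Suppressing $x$ and $j$, define

$$
\Delta_{h,r}=x-f_{h-1}-(r-\tfrac12)w_h,\qquad
D_h=2\sum_{r=1}^{j_h}\Delta_{h,r}=2j_h(x-f_{h-1})-w_hj_h^2,
$$

and $V_h(c)=Mc\sum_{g\le h}(3M)^{h-g}D_g$. By telescoping,

$$
\sum_hw_hD_h=2xf-f^2. \tag{S.8}
$$

If $x\in I_j$, then

$$
\Delta_{h,r}\ge w_h/8\quad(1\le r\le j_h),\qquad \Delta_{h,r}\le-w_h/8\quad(j_h<r<N). \tag{S.9}
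$$

**Lemma 1.** *Let $0\le h\le k$, $c>0$ and $|\mu|,|\mu'|\le c$. There is a sequence $\Gamma_h(c;\mu,\mu')$ of $(3^h-1)(N-1)$ stages, with directions summing to zero and rewards affine in $x$, that has the following property. For each $j$, there are standard actions, with net displacement zero and independent of the entry position. For any actions, with reward $R$, entry position $o$ and exit position $o'$, put*

$$
\tilde R=R+f_h(j)(\mu'o'-\mu o).
$$

*The standard actions give $\tilde R=V_h(c)$ for every $x$. If $x\in I_j$, all other actions give $\tilde R\le V_h(c)-cw_h$.*

*Proof.* Let $\Gamma_0$ be empty. For $h\ge1$, put $c'=Mc$ and concatenate:

1. $\Gamma_{h-1}(c';\mu,-c')$;
2. $N-1$ stages of direction $1$, the $r$th paying $u_r[c'\{x-(r-\frac12)w_h\}+(\mu-\mu')w_h(o_{(r)}-r+1)]$, where $o_{(r)}$ is the position before that stage;
3. $\Gamma_{h-1}(c';-c',c')$;
4. $N-1$ stages of direction $-1$, the $r$th paying $u_r'c'\{x-(r-\frac12)w_h\}$;
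5. $\Gamma_{h-1}(c';c',\mu')$.

The standard actions are standard in the three copies, with $u_r=u_r'=I(r\le j_h)$. Let $\tilde R_1,\tilde R_2,\tilde R_3$ be the adjusted rewards of the copies. Their adjustments sum to

$$
f_{h-1}\Big\{\mu'o'-\mu o+c'\sum_r(u_r+u_r')\Big\}.
$$

Hence, for any actions,

$$
\tilde R=\tilde R_1+\tilde R_2+\tilde R_3+c'\sum_r(u_r+u_r')\Delta_{h,r}+\xi,
$$

where

$$
\xi=(\mu-\mu')w_h\sum_ru_r(o_{(r)}-r+1)+w_hj_h(\mu'o'-\mu o).
$$

Under the standard actions, $o'=o$ and $o_{(r)}-r+1=o$ for $r\le j_h$. Thus $\xi=0$ and $\tilde R=3V_{h-1}(c')+c'D_h=V_h(c)$.

In general, $|\xi|\le6cNHw_h$. If $x\in I_j$, then by induction and (S.9), any departure from the standard actions lowers the other terms by at least $c'w_h/8=7cNHw_h$. The net loss is at least $cw_h$. $\square$

A *test* of level $h\ge1$, threshold $\vartheta$, direction $\sigma$ and weight $c$ consists of three parts: $\Gamma_{h-1}(c;0,-\sigma c)$; a *central* stage of direction $\sigma$ paying $cu(x-\vartheta)$; and $\Gamma_{h-1}(c;-\sigma c,0)$. It has at most $3^kN$ stages. We say that the test *fires* if $u=1$.

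The two adjustments sum to $cuf_{h-1}$. By Lemma 1, when the noncentral actions are standard, the displacement is $\sigma u$ and the reward is

$$
2V_{h-1}(c)+cu(x-f_{h-1}-\vartheta), \tag{S.10}
$$

whatever the entry position. If $x\in I_j$, any other noncentral actions lose at least $c$. A concatenation of tests can therefore be optimized one test at a time.

Finally, define integers downward from $g=k$ by

$$
\gamma_g=4(N-1)M\sum_{h>g}(3M)^{h-1-g}c_h,\qquad c_g=w_g-\gamma_g .
$$

Then $\gamma_k=0$ and $c_k=1$. If $3w_h/4\le c_h\le w_h$ for all $h>g$, then $3(N-1)Mw_{g+1}\le\gamma_g\le8NMw_{g+1}$. By induction,

$$
\rho_g<\gamma_g\le w_g/4\qquad(1\le g<k). \tag{S.11}
$$

These numbers are chosen for the following reason. If the tests of each level $h$ have total weight $2(N-1)c_h$, then the first terms in (S.10) sum to $\sum_g\gamma_gD_g$.

### S3. Proof of Proposition 2

**One counter.** For each $h$ and each $1\le r<N$, take two tests of level $h$, with opposite directions, weight $c_h$, and threshold

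$$
\vartheta_{h,r}=(r-1)w_h+\rho_h-\tfrac12 .
$$

Let $x\in I_j$ be an integer. The optimal path is standard for $j$, and both tests $(h,r)$ fire exactly when

$$
(j_h-r+1)w_h+\{x-f_h(j)\}-\rho_h\ge0. \tag{S.12}
$$

This path is closed. If $r_h$ pairs fire at level $h$, then half the coefficient of $x$ in its reward is

$$
F(x)=\sum_h(c_hr_h+\gamma_hj_h).
$$

Suppose that $j$ has a lexicographic successor $j^+$, and let $g$ be the last index with $j_g<N-1$. At $x=f(j)$, we have $0\le x-f_h(j)\le\rho_h$, with equality on the right exactly when $h\ge g$. By (S.12), $r_g=j_g+1$, and $r_h=j_h$ for $h\ne g$. Thus $F(x)=x+c_g$. If $g=k$, this equals $f(j^+)$.

If $g<k$, it is the intermediate point $x'=f(j^+)-(\gamma_g-\rho_g)$. By (S.11),

$$
-w_g/4\le x'-f_h(j^+)\le-1\quad(h\ge g),\qquad 0\le x'-f_h(j^+)\le\rho_h-1\quad(h<g).
$$

Since $j_h^+=0$ for $h>g$, it follows that $x'\in I_{j^+}$. Now (S.12), applied to $j^+$, gives $r_h=j_h^+$ for all $h$. Hence $F(x')=f(j^+)$.

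Starting from $0$, the iterates of $F$ therefore increase through all $N^k$ points $f(j)$ and end at $\rho$. We call this a *sweep*. At $x\in\{\rho,\rho+1\}$, all tests fire and $F(x)=\rho$. We then say that the counter is *at rest*.

**A chain of counters.** Concatenate $m$ counters, with arguments $x_1,\ldots,x_m$. Multiply the rewards of counter $i$ by $\omega_i^2$, where $\omega_i=(2\rho)^{m-i}$. In each counter $i<m$, make two changes.

* Raise $\vartheta_{k,3}$ from $3/2$ to $2$.
* For $r=1,\ldots,4$, add $\omega_{i+1}^2\phi_r u(x_{i+1}-\rho+\frac12)$ to the central reward of both tests $(k,r)$, where $(\phi_1,\ldots,\phi_4)=(-\rho,\rho,1,-1)$.

Put $\boldsymbol x^0=(0,\rho,\ldots,\rho)$, substitute $x_i=x_i^0+\lambda_i/\omega_i$, and subtract $2\sum_i\omega_ix_i^0\lambda_i$ from the reward of the first stage. The last change does not affect comparisons between paths. The update $\boldsymbol\lambda\leftarrow\boldsymbol a(u)$ now reads

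$$
x_i\leftarrow\sum_h(c_hr_h+\gamma_hj_h)+s_{i-1},
$$

where $r_h$ and $j_h$ refer to counter $i$. Here $s_0=0$, and $s_i$ is the sum of $\phi_r$ over the pairs $(k,r)$, $r\le4$, that fire in counter $i$.

Suppose that each $x_i$ is a point of the sweep or equals $\rho+1$. An added term in counter $i$ has absolute value at most $\omega_{i+1}^2\rho^2=\omega_i^2/4$. Without the added terms, each central decision has a margin of at least $\omega_i^2/2$, with one exception. The tests $(k,3)$ of a counter $i<m$ are tied when $x_i=f(j)$ and $j_k=2$. The added term resolves this tie with a margin of at least $1/2$, and the tests fire exactly when $x_{i+1}\ge\rho$. The optimal path is thus closed, and beats every other path by at least $1/4$.

Consequently, while $s_{i-1}=0$, a counter $i<m$ follows its sweep with $s_i=0$, apart from two situations.

* At $x_i=f(j)$ with $j_k=0$, it advances and sends $s_i=-\rho$. If counter $i+1$ is at rest, this moves $x_{i+1}$ to $0$.
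* At $x_i=f(j)$ with $j_k=2$, it stays in place, with $s_i=0$, until $x_{i+1}=\rho$. It then advances and sends $s_i=1$, which leaves counter $i+1$ at rest.

We argue by downward induction on $i$. Suppose that $x_i=0$, that all later counters are at rest, and that $s_{i-1}=0$ while $x_i<\rho$. We claim that counter $i$ completes its sweep, takes at least $N^{(k-1)(m-i+1)}$ steps to do so, and leaves the later counters at rest. For $i=m$, the sweep takes at least $N^k-1$ steps. For $i<m$, each of the $N^{k-1}$ values of $(j_1,\ldots,j_{k-1})$ starts a sweep of counter $i+1$ and waits for it to finish. This proves the claim, and shows that only the states considered above occur.

Taking $i=1$ gives an orbit of length at least $N^{(k-1)m}$, with $\tau=\omega_1(\rho-1/2)$. The number of stages is at least $N$ and at most $2mk3^kN^2\le H$, for large $k$. All coefficients are $2^{O(k^2)}$. $\square$

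### S4. Proof of Proposition 3

Use $m$ strings $\boldsymbol j=(j^1,\ldots,j^m)$, where the tests for $j^i$ have argument $\lambda_i$. Each digit stores $k$ Boolean variables, so $\boldsymbol j$ encodes an assignment. Let $\operatorname{sat}(\boldsymbol j)$ be the number of clauses it satisfies. Put $\boldsymbol f=(f(j^1),\ldots,f(j^m))^\top$ and $\eta=1/(24n_1^2)$.

A literal is a $\{0,1\}$-valued function of one digit. The number of true literals in a clause is therefore a constant plus

$$
\sum_{i,h,r}\phi_{i,h,r}\,I(j_h^i\ge r), \tag{S.13}
$$

with integers $|\phi_{i,h,r}|\le3$.

For each clause, form a block containing six tests for every $(i,h,r)$, three of each direction. They have level $h$, threshold $(r-1/2)w_h$ and weight $c_h/(3n_1)$. For every $(i,h,r)$, place $|\phi_{i,h,r}|$ tests of direction $\operatorname{sign}(\phi_{i,h,r})$ in an initial segment of the block. At the stage following this segment, pay a bonus $\eta$ if the position plus the constant in (S.13) is positive. Concatenate the blocks. Since $n_1=O(k^6)$, the program has $O(k^712^k)\le H$ stages and obeys the other size bounds.

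Let $u(\boldsymbol j)$ take the standard actions, and fire the tests $(i,h,r)$ exactly when $r\le j^i_h$. Every block has displacement zero, so this path is closed. Its position after an initial segment is (S.13). By (S.10), the identity $c_h+\gamma_h=w_h$, and (S.8),

$$
R\{u(\boldsymbol j);\boldsymbol\lambda\}=2\boldsymbol\lambda^\top\boldsymbol f-\|\boldsymbol f\|^2+\eta\operatorname{sat}(\boldsymbol j).
$$

Thus $\Phi\{u(\boldsymbol j)\}=\eta\operatorname{sat}(\boldsymbol j)$.

If $\lambda_i\in I_{j^i}$ for all $i$, then any other path loses at least $1/(24n_1)$ in the tests, by (S.9) and (S.10). It gains at most $\eta n_1=1/(24n_1)$ in bonuses. Hence $u(\boldsymbol j)$ is optimal at such $\boldsymbol\lambda$.

It remains to bound $\Phi(u)$ for an arbitrary path. We claim that, for every real $a$, there are $j$ and $x\in I_j$ with $|x-a|\le|x-f(j)|$. If $a$ lies in some $I_j$, take $x=a$. Otherwise, because the first and last intervals are unbounded, $a$ lies between $I_j$ and $I_{j^+}$ for some $j$. Let $g$ be the last index with $j_g<N-1$. The gap is

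$$
\big(f_g(j)+\tfrac38w_g,\ f_g(j)+\tfrac58w_g\big).
$$

Its nearer endpoint is within $w_g/8$ of $a$. The left endpoint is at distance $3w_g/8-\rho_g\ge w_g/8$ from $f(j)$, and the right endpoint is at distance $3w_g/8$ from $f(j^+)$. This proves the claim.

Apply the claim to each coordinate of $\boldsymbol a(u)$, obtaining $\boldsymbol j$ and $\boldsymbol\lambda$. Then

$$
\begin{aligned}
\Phi(u)&=R(u;\boldsymbol\lambda)-\|\boldsymbol\lambda\|^2+\|\boldsymbol\lambda-\boldsymbol a(u)\|^2\\
&\le\eta\operatorname{sat}(\boldsymbol j)-\|\boldsymbol\lambda-\boldsymbol f\|^2+\|\boldsymbol\lambda-\boldsymbol a(u)\|^2\le\eta n_2 .\qquad\square
\end{aligned}
$$

### S5. Proofs of the theorems

**Proof of Theorem 1.** Apply Proposition 1(b) to the program of Proposition 2. For large $k$, we have $2^k\le n\le2^{37k}$, so $\log(nB)=O(\log^2n)$. Since $37^2\log2<950$,

$$
n^{m\log(n)/1000}\le2^{0.95mk^2}\le2^{mk(k-1)}\le t^*.
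$$

All three assertions follow. $\square$

**Proof of Theorem 2.** We use two standard facts. First, $S\ge m$ polynomials of degree at most $D$ in $m$ real variables realize at most $(8eDS/m)^m$ sign patterns in $\{-,0,+\}^S$ (Warren (1968); Pollack and Roy (1993)). Second, for fixed $m$ and $D$ and rational coefficients, these patterns can be listed in polynomial time (Basu, Pollack and Roy (2006, Chap. 13)).

Every $d$-dimensional subspace has a basis $\mathbf Y$ in which some $d$ rows form $\mathbf I_d$. This covers the subspaces by at most $2^p$ copies of $\mathbb R^m$. On each copy, an affine function of $\boldsymbol\alpha\boldsymbol\alpha^\top=\mathbf Y(\mathbf Y^\top\mathbf Y)^{-1}\mathbf Y^\top$ is a polynomial of degree at most $2d$ divided by $\det(\mathbf Y^\top\mathbf Y)>0$.

Let $U_r(i,j)$ be the best total score of a partition of $\{i+1,\ldots,j\}$ into at most $2^r$ slices, with $U_r(i,i)=0$. Then

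$$
U_r(i,j)=\max_{i\le l\le j}\{U_{r-1}(i,l)+U_{r-1}(l,j)\}.
$$

We partition each copy of $\mathbb R^m$ into cells on which every $U_r(i,j)$ is affine in $\boldsymbol\alpha\boldsymbol\alpha^\top$ and has a constant set of optimal partitions. For $r=0$, one cell suffices. To pass from $r-1$ to $r$, split each cell by the signs of the differences between candidates in the same maximum. There are at most $n^4$ such differences. On each new cell, the maximizing indices $l$ are constant, and hence so are the sets of optimal partitions. After $\lceil\log_2n\rceil$ rounds, the number of cells is at most

$$
2^p(16edn^4)^{m\lceil\log_2n\rceil}\le n^{7m\log n}
$$

for large $n$.

Suppose that $\boldsymbol\alpha_{t-1}$ and $\boldsymbol\alpha_{t'}$ lie in the same final cell. Then $\mathcal S_t$ is also optimal at $\boldsymbol\alpha_{t'}$, so, for either criterion,

$$
\mathrm{BIC}(\mathcal S_{t'};\boldsymbol\alpha_{t'})\le\mathrm{BIC}(\mathcal S_t;\boldsymbol\alpha_{t'})\le\mathrm{BIC}(\mathcal S_t;\boldsymbol\alpha_t).
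$$

While the criterion is strictly increasing, this forces $t'\le t$. Each cell thus contains at most two such iterates, which proves the first assertion.

For the second, round the coefficients of the slice scores to rationals, so that the criterion changes by at most $\gamma/4$. Each cell is defined by $O(n^4\log n)$ polynomial sign conditions, so its subcells can be listed in polynomial time. Keep one optimal scheme from each final cell. This list contains a global maximizer of the rounded criterion. Evaluate each listed scheme to within $\gamma/4$ by an eigenvalue computation, and return the best. $\square$

**Proof of Theorem 3.** Given a formula with $n_0$ variables, let $k=\lceil(n_0/m)^{1/2}\rceil$. Apply Proposition 1(a), with $G=d+1$, to the program of Proposition 3, taking $B\ge48n_1^2$. The construction takes time $2^{O(k)}$. For large $k$, it gives $2^k\le n\le2^{37k}$ and $\log(nB)=O(\log^2n)$.

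If $C$ is large enough, a scheme with the stated accuracy yields a path satisfying

$$
n_2-\tfrac12\le24n_1^2\,\Phi(u)\le n_2 .
$$

This determines $n_2$, and hence whether the formula is satisfiable. An algorithm as in the theorem would therefore decide 3-SAT in time

$$
2^{O(k)}+O\big(2^{950cmk^2}\big)=O(2^{c_0n_0}),
$$

because $mk^2=\{1+o(1)\}n_0$. This contradicts the hypothesis. $\square$
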